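# EVERY TAME NONLINEARITY MAKES ONE-DIMENSIONAL GRAPH NEURAL NETWORKS NP-HARD TO TRAIN BETTER THAN CHANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganian, Rocton and Wietheger proved that training one-dimensional graph neural networks (GNNs) is NP-hard for ReLU activation and $L_p$ error with $p<1$. They asked about other activations, losses and objectives. We show that for every continuous non-affine activation, it is NP-hard to distinguish data that a one-dimensional GNN fits exactly from data on which no network of a prescribed tame message-passing architecture reaches accuracy $1/2+\varepsilon$. The latter network may have any fixed width, any fixed number of additional layers, and unbounded real weights. Tame means definable in an o-minimal structure, which covers Leaky ReLU, sigmoid, GELU, attention and perceptron heads. The result holds on graphs of bounded degree and pathwidth with binary inputs, and it extends to graph classification. It yields a dichotomy: for continuous tame activations, exact one-dimensional training takes polynomial time if the activation is affine and is NP-hard otherwise. Without tameness, the dichotomy fails unless P = NP.

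## 1 INTRODUCTION

A hardness theorem for a learning model is most informative when it survives the changes that a user of the model would try first. For graph neural networks (GNNs), these include using a smooth activation or a convex loss, widening the network, adding attention, and settling for an approximate fit.

Ganian, Rocton & Wietheger (2025) identified one-dimensional GNNs as the setting that isolates the difficulty caused by the graph, and proved that training them is NP-hard. Their theorem concerns ReLU and the non-convex $L_p$ errors with $p<1$. Its instances contain contradictory labels, so no network fits them. They also showed that exact training is tractable for linear activations. They left open other activations such as Leaky ReLU and sigmoid, the squared and cross-entropy losses, and graph classification. In this article we prove hardness in all of these settings, in a form that withstands all of the changes above at once.

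MODEL AND FORMALIZATION. A one-dimensional $\sigma$-GNN stores one real number at each vertex. Each layer aggregates these numbers over closed neighborhoods, applies a trainable affine map, and then applies the activation $\sigma$. Our data will be generated by such a network.

The trainer may answer with a network from a much richer class, which we call a *tame architecture*. This is a message-passing model of fixed width whose message and update functions are definable in an o-minimal structure. We measure its success by its *advantage*: the largest difference, over all intervals $I$, between the fractions of the two label classes whose predictions lie in $I$. An exact fit has advantage $1$. On balanced data, advantage at most $\varepsilon$ means that no threshold on the predictions gives accuracy above $(1+\varepsilon)/2$.

RESULTS AND TECHNICAL CONTRIBUTION. Our main theorem is the following.

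**Theorem 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be continuous and not affine, and let $y_0\ne y_1$ be rational numbers in its range. For every tame architecture $\mathcal A$, integer $q\ge0$ and $\varepsilon>0$, there is a constant $D$ for which the following problem is NP-hard. Given a $D$-regular graph of pathwidth at most $3D^2$, data in $\{0,1\}$, a depth $d$, and disjoint vertex sets $\mathcal Y_0,\mathcal Y_1$ of equal size, distinguish between:*

- **(Yes)** *For each of* SUM, MEAN *and* SPECTRAL *aggregation, some one-dimensional $\sigma$-GNN of depth $d$ outputs exactly $y_0$ on $\mathcal Y_0$ and $y_1$ on $\mathcal Y_1$.*
- **(No)** *Every $\mathcal A$-network of depth at most $d+q$ has advantage at most $\varepsilon$.*

The gap is optimal, since a constant prediction has accuracy $1/2$.

The main obstacle is that we know almost nothing about the trainer's network, so no gadget can force its weights to take particular values. Our proof has three ingredients. First, every continuous nonlinearity provides an exact binary switch, which lets a one-dimensional network write any bit string into the graph. Second, each labeled vertex aggregates a small signal together with a large amount of noise. The noise cancels exactly if the bits encode a solution of a LABEL COVER instance, and a tame network can detect the signal only if it nearly cancels the noise as well. Third, such a cancellation singles out candidate values for the variables of the instance. The candidates for one variable yield a shattered set, so finite VC dimension bounds their number.

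We accompany Theorem 1 with three further results.

**Supplementary Result 1.** Among continuous tame activations, exact one-dimensional training is polynomial-time solvable for the affine ones and NP-hard for all others. For the standard losses, it is NP-hard even to improve on the best constant prediction by a fixed percentage.

**Supplementary Result 2.** Theorem 1 has an analogue for graph classification.

**Supplementary Result 3.** There is a continuous non-affine activation for which exact one-dimensional training is polynomial-time solvable. The dichotomy therefore needs a hypothesis such as tameness.

## 2 PRELIMINARIES

Let $[n]=\{1,\dots,n\}$. For a statement $S$, let $\mathbb 1[S]$ be its truth value. The open and closed neighborhoods of a vertex $v$ are $N(v)$ and $N[v]$.

We use the model of Kipf & Welling (2017) as formalized by Ganian et al. (2025). On a graph $\mathcal G=(\mathcal V,\mathcal E)$ with data $H^{(0)}=X\in\mathbb R^{\mathcal V}$, a *one-dimensional $\sigma$-GNN* of depth $d$ computes

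$$H_v^{(\ell)}=\sigma\Big(w^{(\ell)}\sum_{u\in N[v]}\kappa_{uv}H_u^{(\ell-1)}+b^{(\ell)}\Big),\qquad \ell\in[d]. \tag{1}$$

Here $\kappa_{uv}$ is $1$ for SUM, $1/|N[v]|$ for MEAN, and $1/\sqrt{|N[u]||N[v]|}$ for SPECTRAL aggregation.

---

EXACT $\sigma$-GNNT

**Input:** A graph, rational data $X$, a depth $d$ in unary, and rational labels on a vertex set $\mathcal Y$.

**Question:** Do some real weights and biases make $H_v^{(d)}$ equal to the label of $v$ for all $v\in\mathcal Y$?

---

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its only subsets of $\mathbb R$ are finite unions of intervals. Throughout, an interval may be unbounded or a single point. A function is definable if its graph is, and every first-order description in terms of definable sets gives a definable set.

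A function is *tame* if it is definable in some o-minimal structure. One such structure contains $\exp$, $\arctan$ and the Gaussian error function (Speissegger, 1999). It therefore contains ReLU, Leaky ReLU, ELU, sigmoid, tanh, softplus, GELU, SiLU and Mish.

**Fact A** (van den Dries, 1998, Chapters 3 and 5; Laskowski, 1992). *Let $S\subseteq\mathbb R^a\times\mathbb R^b$ be definable, and consider the definable family of its fibers $S_x\subseteq\mathbb R^b$.*

1. *There is a constant $C$ such that every fiber meets every line in a union of at most $C$ intervals.*
2. *The family has finite VC dimension.*

A *tame architecture* $\mathcal A$ of width $k$ consists of functions $M:\mathbb R^{2k}\times\mathbb R^{k'}\to\mathbb R^k$ and $U:\mathbb R^{3k}\times\mathbb R^{k'}\to\mathbb R^k$ that are definable in a common o-minimal structure. An *$\mathcal A$-network* chooses any encoding $\iota:\mathbb R\to\mathbb R^k$ and a parameter vector $\theta_\ell\in\mathbb R^{k'}$ for each layer. It sets $H^{(0)}_v=\iota(X_v)$ and computes

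$$H_v^{(\ell)}=U\Big(H_v^{(\ell-1)},\sum_{u\in N(v)}\mu_{vu},\ \max_{u\in N(v)}\mu_{vu};\ \theta_\ell\Big),\qquad \mu_{vu}=M\big(H_v^{(\ell-1)},H_u^{(\ell-1)};\theta_\ell\big). \tag{2}$$

The maximum is taken coordinatewise. The prediction at $v$ is the first coordinate of its last feature vector.

On regular graphs, degree normalizations can be absorbed into $\theta_\ell$. A coordinate of $\theta_\ell$ can also select among finitely many layer types. On such graphs, (2) thus includes fixed-width GCN, GIN, graph attention, and GraphSAGE with mean or max pooling, with any of the activations above and a perceptron head of fixed size.

A LABEL COVER instance has variables with values in $[L]$ and constraints $e=(x,x',\pi)$, where $x\ne x'$ are variables and $\pi:[L]\to[L]$. An assignment $\lambda$ satisfies $e$ if $\pi(\lambda(x))=\lambda(x')$.

**Fact B** (Arora et al., 1998; Raz, 1998). *For every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish satisfiable instances from instances in which no assignment satisfies more than a $\gamma$ fraction of the constraints.*

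## 3 RELATION TO NEURAL NETWORK TRAINING

Following Blum & Rivest (1992), hardness was established for classical networks with various continuous activations and approximation guarantees (DasGupta et al., 1995; Vu, 1997; Bartlett & Ben-David, 2002; DasGupta & Hammer, 2005). These reductions use unbounded input dimension. The fixed-dimension result of Froese & Hertrich (2023) uses unbounded width. Doron-Arad & Mossel (2026) separate polynomial from piecewise-linear activations for classical networks in a bit model. None of these results transfers to our setting, where the inputs take only two values and training on an edgeless graph is trivial.

For GNNs, Kiani et al. (2024) prove statistical query lower bounds, as well as NP-hardness of fitting noisy data with a ReLU network of growing width. The closest predecessor of our work is Ganian et al. (2025), from whom we borrow two devices. One is to arrange the vertices in ranks, so that information advances by one rank per layer. The other is to make the graph regular, so that vertices not yet reached all behave alike.

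The form of Theorem 1 resembles a result of Khot & Saket (2011), who show that intersections of two halfspaces are hard to learn weakly by functions of constantly many halfspaces. Testing linear equations through large combinations of them, and decoding LABEL COVER from short lists, are familiar ideas in that literature (see also Guruswami & Raghavendra, 2009). The use of o-minimality to bound the VC dimension of networks goes back to Macintyre & Sontag (1993). Here that bound supplies the list size in a hardness proof.

## 4 BEATING CHANCE IS NP-HARD

The following lemma contains everything we need to know about the nonlinearity of $\sigma$. It is proved in Appendix A.

**Lemma 2.** *If $\sigma$ is continuous and not affine, then there are $r_0,r_1\in\mathbb R$ with $\sigma(r_0)\ne\sigma(r_1)$ and a rational $\alpha\in[0,\frac12)$ such that*
$$\sigma\big(\tfrac{r_0+r_1}2\big)=(1-\alpha)\sigma(r_0)+\alpha\sigma(r_1).$$

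We describe our graphs through smaller weighted graphs. Fix a positive integer $Q$. A *blueprint* is a graph whose *nodes* have nonnegative integer ranks, and whose edges join consecutive ranks and have positive integer multiplicities. We require the following.

- At each node of positive rank, the multiplicities towards the previous rank sum to $Q$.
- At each node, the multiplicities towards the next rank sum to at most $3Q$.
- Nodes of rank $0$ have data $0$ or $1$. All other nodes have data $0$.

After division by $Q$, the edges to the previous rank describe a weighted average. For a function $h$ on rank $\ell-1$, let $\bar h$ be the resulting function on rank $\ell$.

To *realize* a blueprint, replace each node by a class of $6Q$ vertices that inherit its data. Replace each edge of multiplicity $m$ by an $m$-regular bipartite graph between the two classes. Finally, add a regular graph inside each class to bring all degrees up to $D=5Q$. The required internal degree lies between $Q$ and $5Q$. As $6Q$ is even, circulant graphs provide all these pieces.

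In a one-dimensional $\sigma$-GNN, the *front value* of a node of rank $\ell$ is the feature of its class after layer $\ell$. This is well defined by part (a) below. A function $h$ on rank $\ell$ is *attainable* if some choice of the first $\ell$ layers produces the front values $\xi h+\zeta$, for constants $\xi\ne0$ and $\zeta$.

**Lemma 3.** *The following hold in the realization of a blueprint.*

*(a) In any network of the form (1) or (2), the vertices of a class share their feature after each layer. After layer $\ell$, all nodes of rank greater than $\ell$ have one common feature $\beta_\ell$.*

*(b) If $h$ is attainable on rank $\ell-1$ and $f$ is affine, then some choice of the first $\ell$ layers gives the front values $\sigma(f(\bar h))$ on rank $\ell$.*

*(c) If moreover $\bar h$ takes only the values $a,\frac{a+a'}2,a'$, where $a\neq a'$, then replacing these by $0,\alpha,1$ gives an attainable function. So does replacing them by $0,1-\alpha,1$.*

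*Proof.* Part (a) follows by induction on $\ell$. Vertices of one class have equally many neighbors in each class. A vertex of rank greater than $\ell$ has $D$ neighbors, all of rank greater than $\ell-1$.

For (b), let the front values on rank $\ell-1$ be $\xi h+\zeta$. In layer $\ell$, the aggregate on rank $\ell$ is
$$\kappa\big(Q(\xi\bar h+\zeta)+(D+1-Q)\beta_{\ell-1}\big),$$
where $\kappa$ is $1$ or $1/(D+1)$. This is an invertible affine function of $\bar h$, so a suitable weight and bias turn it into $f(\bar h)$.

For (c), apply (b) and Lemma 2 with $f$ mapping $(a,a')$ to $(r_0,r_1)$ or to $(r_1,r_0)$. □

We can now prove the main theorem.

**Theorem 1** (restated in brief). *It is NP-hard to distinguish instances fitted exactly by a one-dimensional $\sigma$-GNN of depth $d$ from instances on which every $\mathcal A$-network of depth at most $d+q$ has advantage at most $\varepsilon$.*

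*Proof.* We reduce from LABEL COVER over $[L]$. The construction uses a second constant $T$. Both $L$ and $T$ are fixed below and depend only on $\mathcal A$, $q$ and $\varepsilon$. Put
$$P=2\cdot4^L,\qquad J=2L\cdot2^L+L.$$
Choose an integer $K>(L+1)(JT+1)$ such that $\alpha K$ is an integer, and let $Q=KP$.

**Tracks.** A *switch* is a pair $(z,A)$, where $z$ is a variable and $A\subseteq[L]$. It is meant to store the bit $\mathbb 1[\lambda(z)\in A]$. Number the switches $1,\dots,n$, and let $d=2n+q+2$.

The *track* of switch $i$ has three rows of nodes. Two rows consist of *reference nodes* $\bot_\ell$ and $\top_\ell$ in ranks $0\le\ell\le2n$, where $\bot_0$ has data $0$ and $\top_0$ has data $1$. The third row consists of *carriers* $v_\ell$ in ranks $2i-1\le\ell\le d-2$. The averages are as follows.

- The first carrier $v_{2i-1}$ takes $\frac12\bot_{2i-2}+\frac12\top_{2i-2}$.
- In each even rank $2\le\ell\le2n$, every node other than $v_{2i}$ takes $\alpha\bot_{\ell-1}+\alpha\top_{\ell-1}+(1-2\alpha)o$, where $o$ is the previous node in its row.
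- Every other node of positive rank copies the previous node in its row.

Equal terms are merged and zero terms are dropped. All multiplicities are integers, and a track has at most three nodes per rank.

**Branches.** A *branch of type* $p=(z,A,B)$ consists of fresh copies of the tracks of $(z,A)$ and $(z,B)$, together with a *probe* node of rank $d-1$. The probe averages the two last carriers with equal weights.

**Tests.** Fix a constraint $e=(x,x',\pi)$. Let $\mathcal P_e$ be the set of the $P$ types $(z,A,B)$ with $z\in\{x,x'\}$, and write $[z,A,B]$ for the corresponding unit vector of $\mathbb R^{\mathcal P_e}$. Define
$$\Delta_z(A,B)=[z,A,B]-[z,A,\emptyset]-[z,\emptyset,B]+[z,\emptyset,\emptyset],\qquad \nu_z(a)=\Delta_z(\{a\},\{a\}).$$
The *signal vector* of $e$ is $s=\sum_{a'\in[L]}\nu_{x'}(a')$. Its *noise vectors* $u_1,\dots,u_J$ are

$$\Delta_z(A,\{a\})-\mathbb 1[a\in A]\,\nu_z(a)\qquad\text{for } z\in\{x,x'\},\ A\subseteq[L],\ a\in[L], \tag{3}$$

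$$\nu_{x'}(a')-\sum_{a:\,\pi(a)=a'}\nu_x(a)\qquad\text{for } a'\in[L]. \tag{4}$$

For $c\in\{0,1\}$ and $t\in\mathbb R^J$, put
$$m(c,t)=K\mathbf 1+c\,s+\sum_{j=1}^J t_ju_j .$$
The signal and noise vectors have coordinate sum zero and entries of absolute value at most $L+1$. Hence, for $t\in[T]^J$, the entries of $m(c,t)$ are positive integers with sum $Q$.

For every constraint $e$, every $c\in\{0,1\}$ and every $t\in[T]^J$, we create a *test*. It contains $m(c,t)_p$ fresh branches of each type $p\in\mathcal P_e$. It also contains a *root* of rank $d$, joined to each of the $Q$ probes with multiplicity $1$. One vertex of the root's class is placed in $\mathcal Y_c$.

The output graph is the realization of the disjoint union of all tests. It is $D$-regular and can be built in polynomial time. A test has at most $36Q^2$ vertices per rank. Taking pairs of consecutive ranks of a test as bags shows that the pathwidth is less than $72Q^2<3D^2$.

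**Satisfiable instances.** Let $\lambda$ satisfy all constraints, and give each switch its intended bit. We claim that for $0\le i\le n$ the following function is attainable on rank $2i$: it is $0$ on every $\bot_{2i}$, it is $1$ on every $\top_{2i}$, and on each carrier it is the bit of that carrier's switch.

For $i=0$, this function is the data. Suppose that the claim holds for $i-1$. On rank $2i-1$, the first carriers of switch $i$ have average $1/2$, and all other nodes copy a bit. By Lemma 3(c) we can keep these bits and give the new carriers the value $\alpha$ if switch $i$ has bit $0$, or $1-\alpha$ if it has bit $1$. On rank $2i$, every node then has average $\alpha$ if it should hold $0$, and $1-\alpha$ if it should hold $1$. A second application of Lemma 3(c) proves the claim.

The same lemma carries the bits on to rank $d-2$. On the probes, it gives the attainable function that equals $0$, $\alpha$ or $1$ when $\lambda(z)$ lies in zero, one or both of $A,B$. That is,
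$$h(z,A,B)=\alpha\mathbb 1[\lambda(z)\in A]+\alpha\mathbb 1[\lambda(z)\in B]+(1-2\alpha)\mathbb 1[\lambda(z)\in A\cap B].$$
Extend $h$ linearly to $\mathbb R^{\mathcal P_e}$. Then
$$h(\Delta_z(A,B))=(1-2\alpha)\mathbb 1[\lambda(z)\in A\cap B].$$
It follows that $h$ vanishes on (3). It vanishes on (4) because $\lambda$ satisfies $e$. Moreover, $h(s)=1-2\alpha$ and $h(\mathbf 1)=P(\frac\alpha2+\frac14)$. The average at the root of the test $(e,c,t)$ is therefore
$$\frac{h(m(c,t))}Q=\frac\alpha2+\frac14+c\,\frac{1-2\alpha}Q .$$
This depends only on $c$ and takes two distinct values. By Lemma 3(b), the last layer can map these values to $y_0$ and $y_1$.

**What a root can see.** For the other direction, fix any $\mathcal A$-network of depth $d'\le d+q$. If $d'<d$, then all roots make the same prediction by Lemma 3(a). So assume $d'\ge d$. For notational convenience, append arbitrary layers up to depth $d+q$. Predictions are still read after layer $d'$.

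The *state* of a track is the list of features of its carriers $v_{2n},\dots,v_{2n+q}$ after layer $d-2$. A track is attached to the rest of the graph only through its probe, which has feature $\beta_\ell$ for all $\ell\le d-2$. Hence all copies of the track of $(z,A)$ have the same state $Z_{z,A}\in\mathbb R^{k(q+1)}$.

A *history* is any sequence $\rho=(\rho_{d-2},\dots,\rho_{d+q})$ of vectors in $\mathbb R^k$. We view it as a possible sequence of features of a root. Given two states $Z,Z'$ and a history $\rho$, we simulate one branch from layer $d-2$ onwards. The carriers start from $Z$ and $Z'$, the probe starts from $\rho_{d-2}$, and the features of the root are prescribed by $\rho$. The states cover all track nodes within distance $q+1$ of the probe, so this determines the probe's features up to layer $d+q-1$.

For $d\le\ell\le d+q$, let $F_\ell(Z,Z',\rho)$ be the message that the probe sends to the root in layer $\ell$ of this simulation. It involves only the entries of $\rho$ with index less than $\ell$. Put $F=(F_d,\dots,F_{d+q})$.

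Each step of the simulation involves a node and at most three adjacent nodes. Their multiplicities, and the internal degree of the node's class, are positive and are fixed affine functions of $Q$. Consequently, $F$ is a definable function of
$$Z,\quad Z',\quad \rho,\quad\text{and}\quad \omega=(Q,\theta_{d-1},\dots,\theta_{d+q}),$$
*given by a formula that depends only on $\mathcal A$ and $q$*. For a type $p=(z,A,B)$, write $F(p,\rho)=F(Z_{z,A},Z_{z,B},\rho)$. Extend $F(\cdot,\rho)$ linearly to $\mathbb R^{\mathcal P_e}$.

Consider a test for $e$ with multiplicity vector $m$. Every type in $\mathcal P_e$ occurs in it, and the root's class has internal degree $4Q$. The actual history of its root thus satisfies $\rho_{d-2}=\beta_{d-2}$, $\rho_{d-1}=\beta_{d-1}$ and, for $d\le\ell\le d+q$,

$$\rho_\ell=U\Big(\rho_{\ell-1},\ 4Q\mu_\ell+F_\ell(m,\rho),\ \max\big\{\mu_\ell,\max_{p\in\mathcal P_e}F_\ell(p,\rho)\big\};\ \theta_\ell\Big), \tag{5}$$

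where $\mu_\ell=M(\rho_{\ell-1},\rho_{\ell-1};\theta_\ell)$. This recursion defines a unique history $\rho(m)$ for every *real* vector $m$. As $m$ enters it only through $F(m,\rho)$, we obtain

$$F(m'-m,\rho(m))=0\quad\Longrightarrow\quad\rho(m')=\rho(m). \tag{6}$$

**Few constraints reveal their signal.** For each $Z\in\mathbb R^{k(q+1)}$, let $S_Z$ be the set of tuples $(Z_1,Z_0,\rho,\omega,\varphi,\delta)$ such that
$$\big|\big\langle\varphi,\ F(Z,Z_1,\rho)-F(Z,Z_0,\rho)-F(Z_0,Z_1,\rho)+F(Z_0,Z_0,\rho)\big\rangle\big|>\delta .$$
By Fact A, the VC dimension of this family is at most some $C_1\ge1$ that depends only on $\mathcal A$ and $q$. We fix $L$ by applying Fact B with $\gamma=\varepsilon/(2C_1^2)$. Put $R=5L^2$ and $\delta=1/R$. From now on, assume that no assignment satisfies more than a $\gamma$ fraction of the constraints.

Call a constraint *revealing* if there are a history $\rho$ and a vector $\varphi$ such that the linear functional $\psi=\langle\varphi,F(\cdot,\rho)\rangle$ satisfies
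$$\psi(s)=1\qquad\text{and}\qquad|\psi(u_j)|\le\delta\quad\text{for all }j\in[J].$$

*Claim 1. At most an $\varepsilon/2$ fraction of the constraints are revealing.*

Let $e=(x,x',\pi)$ be revealing, with functional $\psi$. Since $\psi(s)=1$, some $a'$ has $\psi(\nu_{x'}(a'))\ge1/L$. By (4),
$$\sum_{a:\,\pi(a)=a'}\psi(\nu_x(a))\ge\frac1L-\delta\ge\frac1{2L}.$$
So some $a$ with $\pi(a)=a'$ has $\psi(\nu_x(a))\ge1/(2L^2)$. Add $a$ to a list for $x$, and add $a'$ to a list for $x'$. Do this for every revealing constraint.

Now fix a variable $z$. Each value $a$ in its list comes with some pair $(\rho^a,\varphi^a)$ whose functional $\psi^a$ satisfies $\psi^a(\nu_z(a))\ge1/(2L^2)>2\delta$. By (3), for every $A\subseteq[L]$,
$$|\psi^a(\Delta_z(A,\{a\}))|>\delta\quad\Longleftrightarrow\quad a\in A .$$
In other words, the point $(Z_{z,\{a\}},Z_{z,\emptyset},\rho^a,\omega,\varphi^a,\delta)$ belongs to $S_{Z_{z,A}}$ exactly when $a\in A$. These points are therefore distinct and shattered, so the list of $z$ has at most $C_1$ values.

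Assign to each variable an independent, uniformly random value from its list, or any value if its list is empty. Each revealing constraint is satisfied with probability at least $1/C_1^2$. Hence the fraction of revealing constraints is at most $\gamma C_1^2=\varepsilon/2$, which proves Claim 1.

**The other constraints give almost no advantage.** Fix a constraint $e$ and an interval $I$. For $c\in\{0,1\}$, let $Y_c$ be the set of all $t\in\mathbb R^J$ for which the first coordinate of $\rho_{d'}(m(c,t))$ lies in $I$. For $0\le j\le J$, put
$$Y_c^j=Y_c+\big([-R,R]^j\times\{0\}^{J-j}\big).$$

By (5), these sets are fibers of finitely many definable families that depend only on $\mathcal A$, $q$ and $L$. The parameters of these families are the $2^{L+1}$ states, $\omega$, $\beta_{d-2}$, $\beta_{d-1}$, $K$, the signal and noise vectors, and the endpoints of $I$. By Fact A, there is a constant $C_2$ such that every $Y_c^j$ meets every line in at most $C_2$ intervals. Since $K$ and $Q$ enter only as real parameters, $C_2$ does not depend on $T$. We may therefore fix
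$$T=\lceil4JC_2(R+1)/\varepsilon\rceil .$$

*Claim 2. If $e$ is not revealing, then $|Y_0\cap[T]^J|$ and $|Y_1\cap[T]^J|$ differ by at most $\frac\varepsilon2T^J$.*

We first show that for every history $\rho$ there is a $\tau\in[-R,R]^J$ with

$$F(s,\rho)=\sum_j\tau_jF(u_j,\rho). \tag{7}$$

The possible right-hand sides form a compact convex set. If $F(s,\rho)$ were outside it, a separating hyperplane would give a vector $\varphi$ with
$$\langle\varphi,F(s,\rho)\rangle>R\sum_j|\langle\varphi,F(u_j,\rho)\rangle| .$$
Scaling $\varphi$ to make the left side equal to $1$ would show that $e$ is revealing. This proves (7).

Apply (7) to $\rho=\rho(m(1,t))$. Then (6) gives $\rho(m(0,t+\tau))=\rho(m(1,t))$. Applied to $\rho(m(0,t))$ instead, it gives a $\tau$ with $\rho(m(1,t-\tau))=\rho(m(0,t))$. Thus $Y_{1-c}\subseteq Y_c^J$ for both values of $c$.

On a line parallel to the $j$-th axis, $Y_c^j$ arises from $Y_c^{j-1}$ by extending at most $C_2$ intervals by $R$ at both ends. This adds at most $2C_2(R+1)$ integer points. The grid $[T]^J$ is covered by $T^{J-1}$ such lines. Summing over $j$, we get
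$$|Y_{1-c}\cap[T]^J|\ \le\ |Y_c\cap[T]^J|+2JC_2(R+1)T^{J-1}\ \le\ |Y_c\cap[T]^J|+\tfrac\varepsilon2T^J ,$$
which proves Claim 2.

Each constraint contributes $T^J$ vertices to $\mathcal Y_c$, and exactly $|Y_c\cap[T]^J|$ of them have their prediction in $I$. By Claim 1, the revealing constraints contribute at most $\varepsilon/2$ to the advantage. By Claim 2, so do the remaining ones. The advantage is thus at most $\varepsilon$. □

The first $d-2$ layers of the trainer's network entered the proof only through the states and the features $\beta_\ell$. Hence the theorem remains true if these are arbitrary message-passing layers of unrestricted width, provided that layer $d-2$ outputs vectors of dimension $k$.

## 5 A DICHOTOMY AND ITS SCOPE

SUPPLEMENTARY RESULT 1. We first classify the continuous tame activations.

**Corollary 4.** *Let $\sigma$ be continuous and tame, and use* SUM, MEAN *or* SPECTRAL *aggregation. Then* EXACT $\sigma$-GNNT *is polynomial-time solvable if $\sigma$ is affine, and NP-hard otherwise. Hardness persists if the hidden layers have any fixed dimension.*

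*Proof.* Ganian et al. (2025, Theorem 10) solve exact training in polynomial time for the identity activation and layers of equal dimension, counting arithmetic operations at unit cost. We adopt that convention here. A non-constant affine activation can be absorbed into the weights and biases, and a constant one is trivial.

If $\sigma$ is not affine, apply Theorem 1 with $\varepsilon=1/2$, taking as $\mathcal A$ the $\sigma$-GNNs of the given dimension. These can simulate the one-dimensional ones, and an exact fit has advantage $1$. □

Call a loss $\eta(y,\hat y)\ge0$ *quasiconvex* if each set $\{\hat y:\eta(y,\hat y)\le r\}$ is an interval or empty. This includes the $L_p$ losses for all $p\ge0$, the hinge loss and cross-entropy. Let
$$\eta^*=\tfrac12\inf_{\hat y}\big(\eta(y_0,\hat y)+\eta(y_1,\hat y)\big)$$
be the optimal average loss of constant predictions on balanced data.

**Corollary 5.** *On the No-instances of Theorem 1, every $\mathcal A$-network of depth at most $d+q$ has average loss at least $(1-\varepsilon)\eta^*$, for every quasiconvex loss $\eta$.*

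*Proof.* Let $g=\min\{\eta(y_1,\cdot),2\eta^*\}$, and let $\mathbb E_c$ denote the average over the predictions on $\mathcal Y_c$. Each set $\{g>r\}$ is the complement of a possibly empty interval. Integrating over $r\in[0,2\eta^*]$ gives $\mathbb E_1g\ge\mathbb E_0g-2\varepsilon\eta^*$. Since $\eta(y_0,\cdot)+g\ge2\eta^*$ everywhere, the average loss is at least
$$\tfrac12\big(\mathbb E_0\,\eta(y_0,\cdot)+\mathbb E_1g\big)\ge(1-\varepsilon)\eta^* .\qquad\square$$

On Yes-instances, the optimal $L_p$ loss is zero, and a single logistic output neuron makes the cross-entropy arbitrarily small.

SUPPLEMENTARY RESULT 2. In graph classification, labels belong to whole graphs. The prediction for a graph is $\Psi(\sum_vH_v;\theta)$, where $H_v$ is the last feature of $v$ and $\Psi$ is a fixed *readout* function with trainable parameters $\theta$.

**Theorem 6.** *Let $\sigma,y_0,y_1,\mathcal A,q,\varepsilon$ be as in Theorem 1, and let $\Psi$ be definable in the same structure as $\mathcal A$. Given a depth $d$ and two equally long lists of bounded-degree regular graphs with data in $\{0,1\}$, it is NP-hard to distinguish between the following cases.*

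- *A one-dimensional $\sigma$-GNN of depth $d$ with an affine readout outputs $y_0$ on the first list and $y_1$ on the second.*
- *Every $\mathcal A$-network of depth at most $d+q$ with readout $\Psi$ has advantage at most $\varepsilon$.*

In the proof, given in Appendix A, the readout takes over the role of the root.

SUPPLEMENTARY RESULT 3. Theorem 1 needs tameness only for the network chosen by the trainer. Unless P = NP, that assumption cannot be dropped.

**Proposition 7.** *There is a continuous non-affine function $\sigma^*$ such that* EXACT $\sigma^*$-GNNT *with* SUM *or* MEAN *aggregation is polynomial-time solvable.*

The proof, also in Appendix A, combines a universal activation in the style of Maiorov & Pinkus (1999) with the known correspondence between GNNs and color refinement (Xu et al., 2019; see Bravo et al., 2024, for dimension one).

## 6 CONCLUDING REMARKS

Within the continuous tame activations, affinity is exactly the boundary of tractability for exact one-dimensional training, unless P = NP. Beyond that boundary, even perfectly realizable data is hard to fit better than chance. This remains so on graphs of bounded degree and pathwidth, and after any fixed enlargement of the message-passing architecture.

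These are worst-case statements, and the degree $D$ is a very large constant. Our proof does not cover trainers whose width or additional depth grows with the instance, or models that use vertex identifiers or global attention. It also does not address forests, or proper training with non-tame activations such as the sine. A natural next step is to determine how quickly width and depth must grow before training becomes tractable.

# A APPENDIX: FULL PROOFS

PROOF OF LEMMA 2

*Proof.* First suppose that $\sigma$ is injective, and hence strictly monotone. The function
$$g(x,y)=\frac{\sigma(\frac{x+y}2)-\sigma(x)}{\sigma(y)-\sigma(x)}$$
is continuous on the connected set $\{x<y\}$ and takes values in $(0,1)$. If it is not constant there, it takes a rational value other than $1/2$. Exchanging $x$ and $y$ replaces $g$ by $1-g$, so the lemma follows.

Suppose instead that $g$ is constant on $\{x<y\}$. An affine change of the values of $\sigma$ does not affect $g$, so assume $\sigma(0)=0$ and $\sigma(1)=1$. Then $\sigma(\frac12)=g$, $\sigma(\frac14)=g^2$ and $\sigma(\frac34)=2g-g^2$. Since $\frac12$ is the midpoint of $\frac14$ and $\frac34$,
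$$g=(1-g)g^2+g(2g-g^2),\qquad\text{that is,}\qquad g(1-g)(1-2g)=0 .$$
Thus $g=1/2$. A continuous function that preserves all midpoints is affine, a contradiction.

Now suppose that $\sigma$ is not injective. We show that $\alpha=0$ works. Otherwise, $\sigma(x)=\sigma(x+h)$ implies $\sigma(x+2h)=\sigma(x)$ for all real $x$ and $h$. Iterating in both directions, $\sigma$ is constant on $x+h\mathbb Z$ whenever $\sigma(x)=\sigma(x+h)$.

Fix such a pair with $h>0$, and let $N$ be a positive integer. The continuous function $y\mapsto\sigma(y+h/N)-\sigma(y)$ sums to zero over the points $x+ih/N$ with $0\le i<N$, so it has a zero. Hence $\sigma$ is constant on a two-sided arithmetic progression with step $h/N$. As $N$ is arbitrary, continuity makes $\sigma$ constant, a contradiction. □

PROOF OF THEOREM 6

*Proof.* Build the tracks and branches of Theorem 1 with $2q$ in place of $q$. Let $d=2n+2q+1$ now denote the rank of the probes. The graph for $(e,c,t)$ has no root and goes into list $c$. It is the disjoint union of $m(c,t)_p$ realized branches of each type $p\in\mathcal P_e$ and $K$ realized branches of every other type.

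Fix a network of depth $d'\le d+q$, and let $\Phi(p)$ be the sum of the last features over a branch of type $p$. Let the state $Z_{z,A}$ list the features of the last $2q+1$ carriers after layer $d-1$.

The probe has feature $\beta_\ell$ for all $\ell\le d-1$. Hence the last feature of a track node at distance more than $q$ from the probe depends only on its own track. If $d'\ge d$, the last features of the remaining nodes arise from the two states and $\beta_{d-1}$ by at most $q+1$ rounds of (2). Therefore
$$\Phi(z,A,B)=g(z,A)+g(z,B)+F(Z_{z,A},Z_{z,B})$$
for some function $g$. Here $F$ is definable, with parameters $\omega=(Q,\beta_{d-1},\theta_d,\dots,\theta_{d'})$, by one of finitely many formulas that depend only on $\mathcal A$ and $q$. If $d'<d$, the same decomposition holds with a constant $F$.

The terms involving $g$ cancel in every $\Delta_z(A,B)$. The sum of all last features in the graph for $(e,c,t)$ is thus

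$$x_0+cF(s)+\sum_jt_jF(u_j), \tag{8}$$

where $x_0=K\sum_p\Phi(p)$, summed over all types, is the same for all graphs.

If the instance is satisfiable, use the first $d$ layers of the network constructed in Theorem 1. After layer $d$, the feature of every track node still depends only on its own track. So the decomposition holds with $F$ replaced by $6Q$ times the front value $\xi h+\zeta$ of the probe. Then (8) equals $x_0+6Q\xi(1-2\alpha)c$, and an affine readout fits the labels exactly.

For the other direction, we repeat the proofs of Claims 1 and 2 with the history omitted. Claim 1 uses only the definability of $F$, which yields $C_1$ and $L$. In Claim 2, implication (6) is replaced by the fact that (8) is unchanged when $m$ changes by a vector in the kernel of the linear map $F$. The sets $Y_c$ are preimages of an interval under the composition of $\Psi$ with an affine map of $t$. Hence the sets $Y_c^j$ belong to definable families independent of $T$, which yields $C_2$ and $T$. The two claims again bound the advantage by $\varepsilon$. □

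PROOF OF PROPOSITION 7

*Proof.* Enumerate as $f_1,f_2,\dots$ all functions from a nonempty finite subset of $\mathbb Q$ to $\mathbb Q$. Choose integers $b_i$ such that the translated domains $\operatorname{dom}f_i+b_i$ appear from left to right, separated by gaps of length at least $1$. Set $\sigma^*(x+b_i)=f_i(x)$ for $x\in\operatorname{dom}f_i$. Interpolate linearly between these points, and extend by a constant to the left. With weight $1$ and a suitable bias, a layer can then apply any rational-valued function to finitely many rational aggregates.

Define $u\sim_1v$ if the data have the same aggregate at $u$ and $v$. Define $u\sim_{\ell+1}v$ if the indicator function of every $\sim_\ell$-class has the same aggregate at $u$ and $v$. These relations can be computed in polynomial time. By induction, $H^{(\ell)}$ is constant on the $\sim_\ell$-classes in every network.

Conversely, every rational function on the vertices that is constant on the $\sim_\ell$-classes occurs as $H^{(\ell)}$. For $\ell=1$, this follows from the construction of $\sigma^*$. For the inductive step, consider two vertices that are not $\sim_{\ell+1}$-equivalent. Their aggregates coincide only if the values on the $\sim_\ell$-classes lie on a certain hyperplane. Choose rational values outside these finitely many hyperplanes. Layer $\ell+1$ can then assign any rational values to the $\sim_{\ell+1}$-classes.

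An exact fit therefore exists if and only if $\sim_d$-equivalent labeled vertices have equal labels, which can be checked in polynomial time. □
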